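# A LEAST-NORM PROOF OF UNIVERSAL APPROXIMATION FOR EQUIVARIANT DEEPONETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant Deep Operator Networks (DeepONets) build a symmetry group into the observation, branch, trunk, and fusion of an operator surrogate. Anonymous (2026) proved that, with finite-dimensional observations and tensor-product branches, they uniformly approximate continuous equivariant operators on compact invariant sets. That proof combines Tietze extension, two Haar averages, Peter–Weyl theory, Stone–Weierstrass, and polarization. We give a short proof in which one elementary observation replaces all of these tools except Stone–Weierstrass: the point of least norm in an invariant closed convex set is fixed by the group. Applied to a projection, this observation yields the observation space, as a sum of eigenspaces. Applied to the coefficients of a polynomial, it yields the branch, already in tensor form. The argument involves no integration and no topology on the group, so it proves the full theorem for arbitrary groups.

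## 1 INTRODUCTION

Solution operators of physical systems often commute with a group of symmetries, and a learned surrogate can be designed to do the same. A DeepONet (Chen & Chen, 1995; Lu et al., 2021) pairs a branch, which reads finitely many features of the input function, with a trunk, which reads the query point. Anonymous (2026) constrains each component to be equivariant and proves that the resulting class is still universal. This approximation theorem, stated informally as Theorem 2.3 of that paper and in its strongest form as Theorem B.5, is our subject.

Without symmetry, such results are well understood. Prenter (1970) proved a Weierstrass theorem in Hilbert space, and Oliveira & Pestov (2026) obtain finite-dimensional encoders and decoders for all locally convex spaces. Symmetry adds two difficulties. The finite-dimensional observation space must be invariant, although a single orbit may span an infinite-dimensional space. The branch must also be exactly equivariant.

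The established approach meets the first difficulty with Peter–Weyl theory and the second by averaging over the group. Yarotsky (2022, Section 2) develops the averaging argument for finite-dimensional representations, and it remains the usual method; see, for example, Nguyen & Nguyen (2026, Theorem E.1). Anonymous (2026) extends the operator off its compact domain, averages the extension, restricts to a Peter–Weyl subspace, approximates by a polynomial, averages again, and polarizes.

We meet both difficulties with the least-norm argument of Birkhoff (1939) and Alaoglu & Birkhoff (1940). Applying it to Hilbert–Schmidt operators and passing to eigenspaces is a standard device in the theory of compact and weakly mixing representations (Kerr & Li, 2016, Chapter 2). Orbanz (2024) relates invariant points of convex hulls of orbits to symmetrization in machine learning. None of these ideas is ours. What we add is the observation that one such lemma, used twice, does all of the equivariant work in the approximation theorem.

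**Contributions.**

1. We prove the approximation theorem, including its tensor-product and branch–trunk conclusions, without Haar measure, Peter–Weyl theory, an extension theorem, or polarization.
2. With no additional argument, the proof drops compactness of the group, continuity of the representations, and the need for a prescribed exhaustion of the output space.

Section 2 states the theorem and Section 3 compares the proofs. Appendix A lists the three textbook facts we use, and Appendix B contains the complete proof.

## 2 EQUIVARIANT DEEP OPERATOR NETWORKS

### 2.1 The Equivariant Factorization

Let $G$ be a group. A *representation space* is a Hilbert space on which $G$ acts by linear isometries $x\mapsto gx$. Scalars are real unless stated otherwise. A map $f$ is *equivariant* if $f(gx)=gf(x)$, and a linear equivariant map is an *intertwiner*. The orthogonal projection $P_E$ onto a closed invariant subspace $E$ is an intertwiner, because $E^\perp$ is also invariant.

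Let $G$ act on a domain $\Omega$, and let $W$ be a finite-dimensional representation space. A representation space $Y$ is a *field space* if it consists of functions $f:\Omega\to W$ with

$$(gf)(y)=g\,f(g^{-1}y). \tag{2.1}$$

Following Anonymous (2026), an *equivariant DeepONet* is a map

$$\widehat{\mathcal F}(u)(y)=C\big(B(\mathcal O u),\tau(y)\big),$$

where the observation $\mathcal O$, branch $B$, and trunk $\tau$ are equivariant maps into finite-dimensional representation spaces, and the bilinear fusion satisfies $C(gb,gt)=gC(b,t)$. Substitution gives $\widehat{\mathcal F}(gu)(gy)=g\big(\widehat{\mathcal F}(u)(y)\big)$, so $\widehat{\mathcal F}$ is equivariant. This is Theorem 2.1 of that paper. The substantive question is which operators such models can approximate.

### 2.2 Approximation Theory

Write $\mathrm{Sym}^r(E)\subset E^{\otimes r}$ for the symmetric tensors, with the tensor-product action and inner product. The action on $\mathrm{Sym}^0(E)=\mathbb R$ is trivial.

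**Theorem 2.1** (Universal approximation with tensor-product branches)**.** *Let $X$ and $Y$ be representation spaces of a group $G$, let $K\subset X$ be compact and invariant, and let $\mathcal F:K\to Y$ be continuous and equivariant. For every $\varepsilon>0$, there are finite-dimensional invariant subspaces $E\subset X$ and $V\subset Y$, and intertwiners $L_r:\mathrm{Sym}^r(E)\to V$ for $0\le r\le R$, such that the equivariant polynomial*

$$B(z)=\sum_{r=0}^R L_r(z^{\otimes r})\qquad\text{satisfies}\qquad \sup_{u\in K}\|\mathcal F(u)-B(P_Eu)\|<\varepsilon .$$

*Furthermore:*

1. *If $Y_1\subset Y_2\subset\cdots$ are finite-dimensional invariant subspaces with dense union in $Y$, then $V$ may be chosen among them.*
2. *If $Y$ is a field space, then $B\circ P_E$ is an equivariant DeepONet with observation $P_E$ and branch $B$. Its trunk is continuous whenever $V$ has a basis of continuous functions.*

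The summands of $B$ are its homogeneous components. Hence Theorem B.5 of Anonymous (2026) is the special case in which $G$ is compact, the representations are continuous, and a family $\{Y_n\}$ with continuous bases is given. Theorems B.3 and B.4 of that paper also follow (Remark B.1).

The idea is that a linear fit between two equivariant maps can be made equivariant without increasing its uniform error (Lemma B.1). Fitting $u$ by a linear function of $u$ gives an operator whose leading eigenspaces form $E$. Fitting $\mathcal F(u)$ by a linear function of the tensor powers of $P_Eu$ gives the maps $L_r$.

## 3 DISCUSSION AND CONCLUSIONS

Table 3.1: How each task is accomplished.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Evaluate off $K$ | Tietze extension and a Haar average | Not needed |
| Find a polynomial | Stone–Weierstrass | Stone–Weierstrass |
| Find the invariant space $E$ | Peter–Weyl theory | Lemma B.1 and eigenspaces |
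| Make the branch equivariant | A second Haar average | Lemma B.1 |
| Obtain the maps $L_r$ | Homogeneous decomposition and polarization | Not needed |

The earlier proof can be shortened by choosing the polynomial first, as we do, which removes its first row. That is the simplest version of the established approach known to us, and it still rests on Haar measure and Peter–Weyl theory. The usual proof of the latter itself uses the spectral theorem for compact operators (Folland, 1995, Chapter 5). Our use of eigenspaces therefore adds no prerequisite, while the harmonic analysis disappears. Even Stone–Weierstrass is only a convenience: Remark B.2 replaces it with a direct calculation.

The proof also controls the cost of making an observation space invariant. By Lemma B.2, an error $\delta$ achieved with $m$ arbitrary linear features becomes at most $2\delta$ with at most $4m$ equivariant ones, whatever the group. Like the earlier proof, ours gives no rate for the degree $R$, and it observes the input through a projection rather than through point sensors.

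## AI USE STATEMENT

The text and proofs were produced by an AI model. They have not been checked in a proof assistant.

## A REQUISITE THEORY

We use the following facts, none of which involves a group; see Conway (1990).

**Least norm.** A nonempty closed convex subset of a Hilbert space has exactly one element of least norm.

**Hilbert–Schmidt operators.** Let $H,Z$ be Hilbert spaces and $(e_i)$ an orthonormal basis of $H$. The bounded linear maps $L:H\to Z$ with $\|L\|_{\mathrm{HS}}^2=\sum_i\|Le_i\|^2<\infty$ form a Hilbert space. This norm is independent of the basis and dominates the operator norm. A self-adjoint Hilbert–Schmidt operator has an orthonormal basis of eigenvectors, with real eigenvalues.

**Stone–Weierstrass.** An algebra of continuous real functions on a compact metric space is uniformly dense among all continuous real functions if it contains the constants and separates points.

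## B CONSTRUCTION AND PROOFS

### B.1 Least-Norm Symmetrization

Both lemmas hold for real or complex scalars.

**Lemma B.1** (Equivariant linear fits)**.** *Let $G$ act on a set $K$, and let $\phi:K\to H$ and $f:K\to Z$ be equivariant maps into representation spaces. Suppose a Hilbert–Schmidt operator $M:H\to Z$ satisfies*

$$\|f(u)-M\phi(u)\|\le a\qquad\text{for all }u\in K. \tag{B.1}$$

*Then (B.1) also holds for an intertwiner $L$ with $\|L\|_{\mathrm{HS}}\le\|M\|_{\mathrm{HS}}$, which is self-adjoint if $H=Z$ and $M$ is self-adjoint.*

*Proof.* Let $L$ be the element of least Hilbert–Schmidt norm in the closed convex hull of $\{gMg^{-1}:g\in G\}$. Conjugation by $g$ preserves this hull and the norm, so uniqueness gives $gLg^{-1}=L$. Each conjugate of $M$ satisfies (B.1), since

$$\|f(u)-gMg^{-1}\phi(u)\|=\|f(g^{-1}u)-M\phi(g^{-1}u)\|,$$

and each is self-adjoint if $M$ is. Both properties pass to convex combinations and limits, hence to $L$. □

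**Lemma B.2** (Invariant observation spaces)**.** *Let $K$ be an invariant subset of a representation space. If every point of $K$ is within $\delta$ of an $m$-dimensional subspace $U$, then every point of $K$ is within $2\delta$ of an invariant subspace $E$ of dimension at most $4m$. If $K$ is compact, the hypothesis holds for each $\delta>0$, with $U$ the span of a finite $\delta$-net.*

*Proof.* Lemma B.1 with $f(u)=\phi(u)=u$ and $M=P_U$ gives a self-adjoint intertwiner $A$ with $\|u-Au\|\le\delta$ on $K$. Take an orthonormal eigenbasis $Ae_i=\lambda_ie_i$, and let $E$ be the sum of the eigenspaces with eigenvalue greater than $1/2$. It is invariant because $A$ commutes with $G$, and $\dim E\le4m$ because $\sum_i\lambda_i^2\le\|P_U\|_{\mathrm{HS}}^2=m$. For $u\in K$,

$$\|u-P_Eu\|^2=\sum_{\lambda_i\le1/2}|\langle u,e_i\rangle|^2\le4\sum_i(1-\lambda_i)^2|\langle u,e_i\rangle|^2=4\|u-Au\|^2\le4\delta^2.\qquad\square$$

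### B.2 Finite-Rank Equivariant Approximation

*(Proof of Theorem 2.1).* **Output.** Lemma B.2, applied to the compact invariant set $\mathcal F(K)$, gives a finite-dimensional invariant $V\subset Y$ such that the continuous equivariant map $b=P_V\mathcal F$ is within $\varepsilon/4$ of $\mathcal F$ on $K$. If $\{Y_n\}$ is given, we may take $V=Y_n$ instead: the increasing open sets $\{v:\operatorname{dist}(v,Y_n)<\varepsilon/4\}$ cover $Y$, so one of them contains $\mathcal F(K)$.

**Observation.** The functionals $\langle\cdot,x\rangle$, $x\in X$, separate the points of $K$. Stone–Weierstrass, applied to each coordinate of $b$, gives a map $p:X\to V$ that is a polynomial in finitely many of these functionals and is within $\varepsilon/4$ of $b$ on $K$. Fix a ball about the origin containing $K$. It contains every orthogonal projection of $K$, and $p$ is Lipschitz on it. Lemma B.2 with small $\delta$ therefore gives a finite-dimensional invariant $E\subset X$ such that

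$$\|b(u)-p(P_Eu)\|\le\varepsilon/2\qquad\text{for all }u\in K. \tag{B.2}$$

**Branch.** Let $R$ bound the degree of $p$, and define the equivariant map

$$\Phi:E\to H=\bigoplus_{r=0}^R\mathrm{Sym}^r(E),\qquad \Phi(z)=(1,z,z^{\otimes2},\dots,z^{\otimes R}).$$

The entries of $z^{\otimes r}$ are the monomials of degree $r$ in the coordinates of $z$. Thus $p|_E=M\Phi$ for a linear map $M:H\to V$, which is Hilbert–Schmidt since $\dim H<\infty$. By (B.2), Lemma B.1 applies with $f=b$ and $\phi=\Phi\circ P_E$. It gives an intertwiner $L:H\to V$ with $\|b(u)-L\Phi(P_Eu)\|\le\varepsilon/2$ on $K$. Let $L_r$ be the restriction of $L$ to $\mathrm{Sym}^r(E)$. Then $B=L\Phi$ has the required form, and

$$\sup_{u\in K}\|\mathcal F(u)-B(P_Eu)\|\le\varepsilon/4+\varepsilon/2<\varepsilon .$$

**Trunk.** If $Y$ is a field space, we use the operator-valued form of the trunk from Anonymous (2026). Let $G$ act on $\mathrm{Hom}(V,W)$ by conjugation, and set $\tau(y)v=v(y)$ and $C(v,T)=Tv$. By (2.1), $\tau(gy)=g\tau(y)g^{-1}$. Also $C(gv,gTg^{-1})=gC(v,T)$. Hence

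$$B(P_Eu)(y)=C\big(B(P_Eu),\tau(y)\big)$$

is an equivariant DeepONet. In a basis $(\psi_j)$ of $V$, the columns of $\tau(y)$ are the values $\psi_j(y)$, so $\tau$ is continuous if the $\psi_j$ are. □

The proof is now complete, and it does not depend on the following two remarks.

**Remark B.1** (Output reduction alone)**.** The paragraphs *Output* and *Trunk* are valid over $\mathbb C$ as well. They approximate $\mathcal F$ by the continuous equivariant map $b=P_V\mathcal F$, followed by the isometric inclusion $V\hookrightarrow Y$, and give the expansion $b(u)(y)=C(b(u),\tau(y))$ for field spaces. With and without a prescribed family $\{Y_n\}$, this yields Theorems B.3 and B.4 of Anonymous (2026), respectively.

**Remark B.2** (Avoiding Stone–Weierstrass)**.** The proof needs only a map $p:X\to V$ that is within $\eta=\varepsilon/4$ of $b$ on $K$, Lipschitz on bounded sets, and polynomial on each finite-dimensional subspace. One can be built from the kernel of Landau (1908), with weights normalized as in Shepard (1968).

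Choose $\delta>0$ so that $\|b(u)-b(v)\|\le\eta/3$ whenever $u,v\in K$ and $\|u-v\|\le2\delta$. Take a $\delta$-net $v_1,\dots,v_N\in K$ and a number $D>\operatorname{diam}K+2\delta$, and put

$$k_i(x)=\frac1N\Big(1-\frac{\|x-v_i\|^2}{D^2}\Big)^m,\qquad s=\sum_{i=1}^Nk_i .$$

On $K$ we have $k_i>0$ and $N^{-1}(1-\delta^2/D^2)^m\le s\le1$. The weights $k_i(u)/s(u)$ sum to one. Those with $\|u-v_i\|>2\delta$ total at most $N\theta^m$, where $\theta=(D^2-4\delta^2)/(D^2-\delta^2)<1$. So, for large $m$,

$$\Big\|b-\frac1s\sum_ik_i\,b(v_i)\Big\|\le\frac\eta3+2N\theta^m\max_K\|b\|\le\frac{2\eta}3\qquad\text{on }K.$$

For this $m$, the series $\sum_{j\ge0}(1-s)^j$ converges to $1/s$ uniformly on $K$. Hence

$$p=\sum_{j=0}^J(1-s)^j\sum_ik_i\,b(v_i)$$

is within $\eta$ of $b$ on $K$ for large $J$. It is a polynomial in the functions $\|x-v_i\|^2$, so it has the other two properties as well.
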